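# Integrated Asymmetric Losses: A Sharp Local Noise-Tolerance Threshold for Linear Softmax Classifiers on Smooth Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust loss functions are a standard defense against noisy labels. Their exact guarantees usually rest on the symmetric or the asymmetric condition, both of which constrain the loss pointwise. We show that for linear softmax classifiers the deciding quantity is a single integral $S$ of the loss across the decision boundary. We assume a bounded smooth decomposable loss, a fixed number of classes, a nondegenerate linear teacher, features with smooth sub-Gaussian marginals, and bounded instance-dependent noise.

If $S>0$, gradient descent from a confident start of constant accuracy has clean error $O(t^{-1/3})+\tilde O(d/n)$ at every step $t$, given $n$ samples in dimension $d$. If $S<0$, some admissible noise leaves a constant error even when training starts at the teacher. For two classes, standard Gaussian features and a loss convex in the predicted probabilities, the same threshold governs training from zero and empirical risk minimization. In that setting, with symmetric noise and fixed $d\ge3$, the error of the empirical minimizer has exponent $3/5$ at $S=0$.

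Every asymmetric loss in our class has $S>0$. So do Mean Square Error and Generalized Cross Entropy below explicit noise levels, although neither is asymmetric at any positive noise level.

## 1. Introduction

Large datasets contain wrong labels, and changing the loss function is among the cheapest ways to limit their effect. A basic question is which losses still recover the clean classifier, and from how much data.

Ghosh et al. [5] proved that symmetric losses, such as Mean Absolute Error (MAE), are noise-tolerant. These losses tend to underfit, which led to Generalized Cross Entropy (GCE) [22] and to the Active Passive Loss framework [14]. Zhou et al. [23] weakened symmetry to the asymmetric condition. Recently, Wang et al. [20] introduced a passive loss, Asymmetric Mean Square Error (AMSE), and determined exactly when it is asymmetric. With ten classes and 0.8 symmetric noise, its parameter must satisfy $a\ge9$.

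These results leave three questions open. Asymmetry is sufficient for noise tolerance, but is it necessary for an actual model? Does the guarantee survive finite samples and gradient descent? Are popular non-asymmetric losses, such as GCE and Mean Square Error (MSE), only approximately robust?

In this paper, we answer these questions for linear softmax classifiers on smooth features. A non-asymmetric loss rewards some soft prediction more than the clean one-hot vector. A linear model cannot output that prediction everywhere, because its logit difference passes through all values as the input crosses a decision boundary. It therefore pays the *integral* of the excess loss, and we prove that the sign of this integral decides the outcome. Our contributions are the following.

- We introduce the **integrated asymmetric condition** $S>0$ for bounded smooth decomposable losses, active or passive. The number $S$ depends only on the loss and on two bounds on the noise.
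- We prove that $S=0$ is the threshold for gradient descent started near a nondegenerate teacher, for any fixed number of classes. Above it the error reaches $\tilde O(d/n)$ without regularization or early stopping. Below it the method is inconsistent for some admissible noise. In the example above, the threshold is $a=9/(2\ln2)\approx6.49$.
- For two classes, standard Gaussian features and losses convex in the probabilities, we remove the warm start. We also find the error exponent $3/5$ at the threshold, under symmetric noise in fixed dimension $d\ge3$.

## 2. Related Work

Symmetric and asymmetric losses are developed in [5, 14, 20, 23], and new robust losses continue to appear [9, 11]. For GCE, the known analysis bounds a nonzero risk gap [22]. Olmin and Lindsten [17] showed that robust losses are never strictly proper. Our result for MSE does not conflict with this, since it concerns a restricted model and deterministic clean labels. Long and Servedio [13] showed that convex potentials fail on worst-case distributions.

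Fast rates under bounded noise are known for global minimizers of the 0-1 loss and of ramp-type losses [15, 18]. For two classes, efficient algorithms use localization [1, 21] or a sigmoid loss whose temperature is tuned to the target accuracy [3]. The order $d/n$ cannot be improved for Gaussian halfspaces even without noise [12]. For several classes, distribution-free learning is hard for statistical query algorithms [4], while approximate agnostic learning is efficient for Gaussian features [2]. To our knowledge, no earlier result identifies the noise level at which a given loss stops recovering the teacher.

Our proofs adapt three known ideas. Measuring progress along the teacher comes from the perceptron analysis [16]. Expansions across a decision boundary appear in smoothed maximum score estimation [7] and in the one-third scaling law for online softmax training [10]. The dependence of angular error on temperature is known for well-specified logistic regression [8].

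## 3. Preliminary

**Problem Definition.** Let $K\ge2$. A classifier is a matrix $W\in\mathbb R^{K\times d}$ whose rows $w_k$ sum to zero. Matrix norms and inner products are Frobenius. The logits are $z=Wx$, the prediction is $p=\mathrm{softmax}(z)$, and $\hat y=\arg\max_kz_k$, with ties going to the smallest index.

The clean label is $y=\arg\max_ks_k$, where $s=W^*x$ and the teacher $W^*$ has norm 1 and rank $K-1$. Put $\mathrm{err}(W)=\Pr(\hat y\ne y)$. We write
$$W=\rho W^*+D,\qquad\langle D,W^*\rangle=0,\qquad b=\|D\|,\qquad\delta(W)=\frac{1+b}{\rho},$$
with $\delta=\infty$ if $\rho\le0$. A small $\delta$ means that $W$ is confident and roughly aligned with the teacher. Let $\theta_{jk}$ be the angle between $\nu_{jk}=w_j-w_k$ and $\nu^*_{jk}=w^*_j-w^*_k$, with $\theta_{jk}=\pi$ if $\nu_{jk}=0$.

**Assumption F.** The projection of $x$ on any subspace of dimension at most $2K$ has a positive $C^1$ density $\mu$ with
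$$\mu(x)\le Ce^{-c\|x\|^2},\qquad\|\nabla\ln\mu(x)\|\le C(1+\|x\|).$$

This holds for any bounded random vector plus independent well-conditioned Gaussian noise, which includes Gaussian mixtures with bounded means and a common covariance. It implies that $\mu$ is bounded below on every fixed ball.

**Label Noise Model.** The observed label $\tilde y$ equals $k$ with probability $\eta_{x,k}$. Fix $0<v<u$ with $u+v\le1\le u+(K-1)v$. A noise is *admissible* if
$$\eta_{x,y}\ge u\quad\text{and}\quad\eta_{x,k}\le v\quad\text{for all }x\text{ and all }k\ne y.$$
It may otherwise depend on $x$ arbitrarily. The *extremal* noise gives probability $u$ to $y$, gives $v$ to the teacher's second class, and spreads the rest equally. When $u=1-\eta$ and $v=\eta/(K-1)$, it is symmetric noise of rate $\eta$.

**Loss Functions.** Up to an additive constant, a continuous loss that is a sum over coordinates, as in [20], has the form
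$$L(p,j)=-\phi(p_j)+\sum_kh(p_k),\qquad\phi(0)=h(0)=h(1)=0.$$
Active losses have $h=0$. Let $\sigma$ be the sigmoid, and put $\Phi=\phi\circ\sigma$, $H=h\circ\sigma$ and $\ell(z,j)=L(\mathrm{softmax}(z),j)$.

**Assumption L.** The functions $\phi,h$ are continuous on $[0,1]$. The functions $\Phi,H$ are $C^2$ and $\Phi'>0$. Their first two derivatives are at most $Ce^{-\gamma|m|}$ in absolute value, for some $\gamma\in(0,1]$.

This covers MAE, MSE, AMSE and GCE. Assumptions F and L hold throughout.

**Risk Minimization and Noise-Tolerant Learning.** Let $\xi_W=\ell(Wx,\tilde y)-L(e_y,\tilde y)$. Define $\mathcal R(W)=\mathbb E\,\xi_W$ and $\hat{\mathcal R}(W)=\mathbb E_n\,\xi_W$, where $\mathbb E_n$ averages over $n\ge\max(d,3)$ independent samples. These are the noisy risks, shifted so that the clean one-hot predictor has value zero. The shift does not affect gradient descent,
$$W_{t+1}=W_t-\lambda\nabla\hat{\mathcal R}(W_t).$$

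Put $\varepsilon=d\ln^{3/2}(n)/n$. Positive constants $c,C$ may depend on $K,u,v$, the loss, the constants in Assumption F, and $W^*W^{*\top}$. They never depend on $d$, $n$ or the particular admissible noise. The symbol $\asymp$ means equality up to such constants.

## 4. Methodology

We first recall the asymmetric condition and introduce its integrated form. We then prove the threshold for any number of classes, followed by the global results for two classes.

### 4.1. Integrated Asymmetric Loss Functions

**Definition 4.1 (Asymmetric Condition [23]).** A loss is asymmetric on weights $(\eta_k)$ with unique maximum $\eta_y$ if $e_y$ is the unique minimizer of $\sum_k\eta_kL(p,k)$ on the simplex.

Take the extremal weights and a prediction that gives $\sigma(m)$ to the clean class and $\sigma(-m)$ to the second class. Its excess loss over $e_y$ is
$$\psi(m)=u[\phi(1)-\Phi(m)]-v\Phi(-m)+H(m)+H(-m).$$
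Asymmetry on these weights forces $\psi(m)>0$ for every $m$. We ask only for a positive integral.

**Definition 4.2 (Integrated Asymmetric Condition).** A loss is integrated asymmetric on $(u,v)$ if $S>0$, where
$$S=\int_0^\infty\!\psi(m)\,dm=u\int_{1/2}^1\frac{\phi(1)-\phi(p)}{p(1-p)}dp-v\int_0^{1/2}\frac{\phi(p)}{p(1-p)}dp+\int_0^1\frac{h(p)}{p(1-p)}dp.\tag{1}$$

The function $F=-\psi'$ satisfies
$$\int_0^\infty mF(m)\,dm=S,\qquad F(m)+F(-m)=(u-v)[\Phi'(m)+\Phi'(-m)]>0.\tag{2}$$

The next three lemmas are proved in the supplementary materials. Put $\omega(z)=\sum_{j<k}e^{-\gamma|z_j-z_k|/2}$.

**Lemma 4.1.** For all labels $j$ and all indices $i,l$,
$$|\partial_l\ell(z,j)|+|\partial_i\partial_l\ell(z,j)|\le Ce^{-\gamma(z_{\hat y}-z_l)}.$$
Moreover, $\|\nabla\ell\|+|\langle\nabla\ell,z\rangle|+|\ell(z,j)-L(e_{\hat y},j)|\le C\omega(z)$.

**Lemma 4.2.** Suppose that $\mathrm{err}(W)\le c$, or that $\rho>0$ and $b/\rho\le c$. Then $\rho>0$ and $\mathrm{err}(W)\asymp\sum_{j<k}\theta_{jk}\asymp b/\rho$.

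**Lemma 4.3.** With probability at least $1-1/n$, the gradient $\nabla\hat{\mathcal R}$ is $C$-Lipschitz, and
$$|\mathbb E_nf-\mathbb Ef|\le C\big(\sqrt{\varepsilon\,\mathbb Ef^2}+\varepsilon\big)$$
for all $W,W'$, all unit vectors $e$, and all $f$ among
$$\xi_W,\quad\xi_W-\xi_{W'},\quad\omega(Wx),\quad\langle\nabla\ell(Wx,\tilde y),Wx\rangle,\quad\partial_k\ell(Wx,\tilde y)\langle e,x\rangle.$$

In particular, the risks and their gradients differ by at most $C\sqrt\varepsilon$ everywhere when $\varepsilon\le1$. If $\delta$ is small, then $\|\nu_{jk}\|\asymp\rho$. Assumption F and Lemmas 4.1 and 4.2 then give
$$\mathbb E\big[\omega(Wx)(1+\langle e,x\rangle^2)\big]\le C/\rho,\qquad\mathrm{err}(W)+\mathbb E|\xi_W|\le C\delta.\tag{3}$$

The main estimate shows that $S$ controls the gradient along the teacher. It holds uniformly in $b$ and needs no continuity of the noise.

**Lemma 4.4.** There is $\delta_0>0$ with the following properties.

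(a) If $S>0$ and $\delta(W)\le\delta_0$, then for every admissible noise
$$\langle-\nabla\mathcal R(W),W^*\rangle\ge c\,\frac{1+b}{\rho^2},\qquad\mathcal R(W)\ge c\,\delta(W).$$

(b) If $S<0$ and $\rho\ge1/\delta_0$, then $\mathcal R(\rho W^*)\le-c/\rho$ under the extremal noise.

*Proof.* Project $x$ on the span of the rows of $W$ and $W^*$, and let $\mu$ be its density. Averaging the noise over the other directions preserves admissibility. We have $\langle-\nabla\mathcal R,W^*\rangle=\mathbb Ef$, where $f=-\sum_i\eta_{x,i}\langle\nabla\ell(z,i),s\rangle$. The coordinates of $\nabla\ell$ sum to zero, so Lemma 4.1 gives
$$|f|\le C\sum_{j<k}\mathbb I(\hat y\in\{j,k\})\,e^{-\gamma|z_j-z_k|}\,|s_j-s_k|.\tag{4}$$

*Coordinates.* For a pair $j<k$, drop the subscripts of $\nu,\nu^*$ and put $m=z_j-z_k$ and $\tau=s_j-s_k$. Write $x=x'+m\nu/\|\nu\|^2$ with $x'\perp\nu$. Then $dx=dx'\,dm/\|\nu\|$ and
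$$\tau=\alpha\,(m-\beta(x')),\qquad\alpha=\langle\nu^*,\nu\rangle/\|\nu\|^2\asymp1/\rho.$$
Here $\beta(x')=-\langle\nu^*,x'\rangle/\alpha$ is linear, with norm $\asymp\rho\theta_{jk}$. By Lemma 4.2, the sum of these norms over all pairs is $\asymp b$.

*Removing triple ties.* Fix a large $M$ and take $\delta$ small in terms of $M$. Define
$$B_{jk}=\{x':\|x'\|\le M,\ \langle\nu^*_{jl},x'\rangle\ge1/M\text{ for all }l\ne j,k\},\qquad A_{jk}=\{|m|\le M,\ x'\in B_{jk}\}.$$
When $|m|,\|x'\|\le M$, both $s$ and $z/\rho$ equal $W^*x'+O(M\delta)$. So on $A_{jk}$, the entries $j$ and $k$ of each vector exceed all other entries by $1/(2M)$. In particular, the sets $A_{jk}$ are disjoint.

Suppose that $\hat y\in\{j,k\}$ and $x\notin A_{jk}$. Then $|m|>M$, or $\|x'\|>M$, or $|\langle\nu^*_{jl},x'\rangle|\le1/M$ for some $l\ne j,k$. The last set is a slab of width $O(1/M)$, because $W^*$ has rank $K-1$. Integrating (4) against $\mu\le Ce^{-c\|x'\|^2}$ shows that the complement of $\bigcup A_{jk}$ contributes at most $C(1+b)/(M\rho^2)$ in absolute value.

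*The two-class term.* On $A_{jk}$ the other logits are lower by $\rho/(2M)$. Hence
$$f=\tau\big[\eta_{x,j}\Phi'(m)-\eta_{x,k}\Phi'(-m)-H'(m)+H'(-m)\big]+O(Me^{-\gamma\rho/(2M)}).$$
The clean label is $j$ if $\tau>0$ and $k$ if $\tau<0$. Since $\Phi'>0$, admissibility bounds the first term below by
$$|\tau|F(m\operatorname{sgn}\tau)=\tau\operatorname{sgn}(m)F(|m|)+|\tau|\,[F(m)+F(-m)]\,\mathbb I(\tau m<0).\tag{5}$$
The extremal noise attains this bound.

Integrate (5) over $m\in[-M,M]$. In the first term, the part containing $\beta$ is odd in $m$ and cancels. The second term is nonnegative by (2). Restricting it to $|m|\le1$ shows that it contributes at least $c\alpha(|\beta|-1)_+$. Also $\mu(x)=\mu(x')(1+O(M^2/\rho))$ on $A_{jk}$. Therefore
$$\mathbb Ef\ge\sum_{j<k}\frac{\alpha}{\|\nu\|}\int_{B_{jk}}\!\mu(x')\Big[2\!\int_0^M\!mF\,dm+c(|\beta|-1)_+\Big]dx'-\Big(\frac CM+o(1)\Big)\frac{1+b}{\rho^2},\tag{6}$$
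where $o(1)\to0$ as $\delta\to0$ with $M$ fixed.

*Conclusion.* If $S>0$ and $M$ is large, the bracket is at least $c(1+|\beta|)$. By the rank condition, $B_{jk}$ contains a unit ball of $\nu^\perp$ at bounded distance from the origin. So the sum in (6) is at least $c(1+b)/\rho^2$, with $c$ independent of $M$. Choosing first $M$ and then $\delta_0$ proves the gradient bound.

By (3), $\mathcal R(W+rW^*)\to0$ as $r\to\infty$. Integrating the gradient bound along this ray gives $\mathcal R(W)\ge c(1+b)/\rho$.

In case (b) we have $\beta=0$, and (6) is an equality up to the same error. Thus $\mathbb Ef\le-c/\rho^2$, and we integrate in the same way. *End Proof.*

### 4.2. The Threshold for Any Number of Classes

Fix $\lambda_0\le1$ so that $1/\lambda_0$ bounds the Lipschitz constants of $\nabla\mathcal R$ and, on the event of Lemma 4.3, of $\nabla\hat{\mathcal R}$. From now on the step size $\lambda\in(0,\lambda_0]$ is fixed, and constants may depend on it. The loss is bounded, so the descent lemma gives
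$$\hat{\mathcal R}(W_{t+1})\le\hat{\mathcal R}(W_t),\qquad\sum_t\|W_{t+1}-W_t\|^2\le C_0.\tag{7}$$

**Theorem 4.1 (Sufficiency).** Let $S>0$. There is $\delta_1>0$ such that the following holds for every admissible noise and every $r_0$. With probability at least $1-1/n$, gradient descent from any $W_0$ with $\delta(W_0)\le\delta_1$ and $\|W_0\|\le r_0$ satisfies
$$\mathrm{err}(W_t)\le C\Big(t^{-1/3}+\frac{d\ln^{3/2}n}{n}\Big)\qquad\text{for all }t\ge1.$$
Here $C$ may depend on $r_0$, and $W_0$ may depend on the sample.

*Proof.* We may assume that $\varepsilon$ is small, since otherwise the bound is trivial. Work on the event of Lemma 4.3. If $\delta(W)\le\delta_0$, then (3) and Lemmas 4.1, 4.3 and 4.4 give
$$c\delta-C\varepsilon\le\hat{\mathcal R}(W)\le C(\delta+\varepsilon)\tag{8}$$
and
$$\|\nabla\hat{\mathcal R}-\nabla\mathcal R\|+|\langle\nabla\hat{\mathcal R}-\nabla\mathcal R,W\rangle|\le C\big(\sqrt{\varepsilon/\rho}+\varepsilon\big).$$
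Suppose also that $\rho\le c_1/\varepsilon$, with $c_1$ small. Since $W^*=(W-D)/\rho$, the sampling error along $W^*$ is at most $C\sqrt{c_1}(1+b)/\rho^2$. Moreover, $|\langle\nabla\hat{\mathcal R},W\rangle|\le C/\rho$. Using $D=W-\rho W^*$, we obtain
$$\langle-\nabla\hat{\mathcal R},W^*\rangle\ge c\,\frac{1+b}{\rho^2},\qquad\langle-\nabla\hat{\mathcal R},D\rangle\le\frac{C-c(1+b)}{\rho}.\tag{9}$$

Let $T$ be the first step with $\rho_T>c_1/\varepsilon$. While (9) applies, $\rho_{t+1}^3\ge\rho_t^3+c$. Whenever $b_t$ exceeds a certain constant, (9) also gives $b_{t+1}^2\le b_t^2+\|W_{t+1}-W_t\|^2$. Together with (7), this yields $b_t\le b_0+C_1$, with $C_1$ independent of $r_0$.

Choose $\delta_1=\delta_0/(1+C_1)$. By induction, $\delta(W_t)\le\delta_0$ up to step $T$, so (9) applies before $T$. Hence $\delta(W_t)\le Ct^{-1/3}$ for $1\le t\le T$, and $\delta(W_T)\le C\varepsilon$.

By (8), there is $C_2$ such that $\delta(W)\le\delta_0$ and $\hat{\mathcal R}(W)\le\hat{\mathcal R}(W_T)$ imply $\delta(W)\le C_2\varepsilon$. Suppose that $t\ge T$ and $\delta(W_t)\le C_2\varepsilon$. A step has length at most $\sqrt{C_0}$, so $\delta(W_{t+1})\le C\varepsilon\le\delta_0$. The risk has not increased, so in fact $\delta(W_{t+1})\le C_2\varepsilon$. Induction and (3) finish the proof. *End Proof.*

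One large gradient step supplies the warm start when $x$ is standard Gaussian, the teacher's rows form a regular simplex, and the noise is symmetric. By symmetry, $-\nabla\mathcal R(0)$ is then a positive multiple of $W^*$. So $W_0=-\Lambda\nabla\hat{\mathcal R}(0)$ qualifies for a large constant $\Lambda$ and small $\varepsilon$.

**Theorem 4.2 (Necessity).** Let $S<0$ and $d\ge2$. Fix $\rho_1\ge1/\delta_0$, and call $W$ *competitive* if $\hat{\mathcal R}(W)\le\hat{\mathcal R}(\rho_1W^*)$. There are $c,d_0>0$, depending also on $\rho_1$, such that the following hold when $\varepsilon\le c$.

(a) For some admissible noise that does not depend on $n$, with probability at least $1-1/n$, every competitive $W$ satisfies
$$\mathrm{err}(W)+\|\nabla\hat{\mathcal R}(W)\|\ge c.$$

(b) For standard Gaussian features, the extremal noise and $d\ge d_0$, with probability at least $0.9$, every competitive $W$ satisfies
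$$\mathrm{err}(W)+\|\nabla\hat{\mathcal R}(W)\|\ge c\sqrt{d/n}.$$

These are therefore lower bounds on the error of any empirical risk minimizer. By (7), they also bound $\liminf_t\mathrm{err}(W_t)$ for gradient descent started at $\rho_1W^*$.

*Proof.* Consider any admissible noise that is within $\kappa_0$ of the extremal noise at every $x$, where $\kappa_0$ is a sufficiently small constant. By Lemmas 4.3 and 4.4(b), a competitive $W$ has $\mathcal R(W)\le-c/\rho_1$.

We may assume that $\mathrm{err}(W)$ is below a small constant. Then $\rho>0$ and $b/\rho\le C\,\mathrm{err}(W)$ by Lemma 4.2. Now (3) forces $\rho\le\rho_2$ for a constant $\rho_2$. Since the gradient is Lipschitz,
$$\|\nabla\hat{\mathcal R}(\rho W^*)\|\le\|\nabla\hat{\mathcal R}(W)\|+C\,\mathrm{err}(W).$$
It remains to bound the left side below, uniformly over $\rho\in[0,\rho_2]$.

(a) Let $P$ project on a subspace of dimension $\max(K-1,2)$ containing the teacher's rows. In it, choose two closed balls $U_1,U_2$ inside class 1 such that no line through the origin meets both. When $Px\in U_i$, replace the extremal noisy label by the clean label with probability $\kappa_i\in[0,\kappa_0]$. This noise is admissible.

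The projected first row of $-\nabla\mathcal R(\rho W^*)$ is $g_0(\rho)+\kappa_1g_1(\rho)+\kappa_2g_2(\rho)$. Here $g_0$ is its value under the extremal noise $\eta$, and
$$g_i(\rho)=\mathbb E\Big[\mathbb I(Px\in U_i)\,Px\sum_{j\ne1}\eta_{x,j}\,\partial_{z_1}\big(\phi(p_1)-\phi(p_j)\big)\Big],\qquad i=1,2.$$
The inner sum lies between two positive constants. So $g_i$ is a point of $U_i$ times a factor bounded above and below. It follows that $g_1,g_2$ are uniformly linearly independent. All three vectors are bounded and Lipschitz in $\rho$.

Consequently, the pair $\kappa^*(\rho)\in\mathbb R^2$ that minimizes the norm of the row traces a curve of bounded length. For any $\kappa$, that norm is at least $c\|\kappa-\kappa^*(\rho)\|$. Choose $\kappa\in[0,\kappa_0]^2$ at constant distance from the curve, and apply Lemma 4.3.

(b) Let $X_\perp$ be the $n\times d'$ data matrix in the $d'=d-K+1$ directions orthogonal to the teacher. It is standard Gaussian and independent of all $(s_i,\tilde y_i)$. In these directions, the first row of $\nabla\hat{\mathcal R}(\rho W^*)$ is
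$$n^{-1}X_\perp^\top g(\rho),\qquad g(\rho)_i=\partial_1\ell(\rho s_i,\tilde y_i).\tag{10}$$
We have $\partial_1\ell(z,1)\ne\partial_1\ell(z,j)$ for $j\ne1$, so $\mathbb E\,g(\rho)_i^2\ge c$ on $[0,\rho_2]$. By the uniform law of large numbers, with probability $0.99$ we have $\|g(\rho)\|^2\asymp n$ and $\|g'(\rho)\|^2\le Cn$ on this interval.

Condition on such $(s_i,\tilde y_i)$, and put $\chi(\rho)=\|X_\perp^\top g(\rho)\|^2/(nd')$. This is an average of $d'$ independent squared Gaussian processes, and its mean is at least $c$. Both $\chi$ and $\chi'$ have variance at most $C/d'$. Integrating $\chi'$ gives $\mathbb E\sup_\rho|\chi-\mathbb E\chi|\le C/\sqrt{d'}$. For large $d_0$, we conclude that $\inf_\rho\chi\ge c/2$ with probability $0.99$. Then (10) has norm at least $c\sqrt{d/n}$. *End Proof.*

The noise in (a) is obtained by *correcting* some labels. Below the threshold, a small and uneven amount of label cleaning can therefore leave the method inconsistent.

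### 4.3. Global Results for Two Classes

In this subsection, $K=2$, $x\sim N(0,I_d)$, and $L(p,j)$ is convex in $p$. All losses in Table 1 below have this property.

Put $r=\|W\|$, and let $\theta$ be the angle between $W$ and $W^*$, so that $\mathrm{err}(W)=\theta/\pi$. The logit difference $m=z_1-z_2$ has law $N(0,2r^2)$. With $\tau=s_1-s_2$, admissibility gives
$$\mathcal R(W)\ge\mathbb E\,\psi(|m|)+(u-v)\,\mathbb E\big[(\Phi(|m|)-\Phi(-|m|))\,\mathbb I(\tau m<0)\big],\tag{11}$$
with equality under the extremal noise, which is now symmetric.

We have $F(0)>0$ and $\psi(\infty)=0$. By convexity, each of $F$ and $\psi$ changes sign at most once on $(0,\infty)$, and only from positive to negative.

**Theorem 4.3 (No Warm Start).** In the setting of this subsection, the following hold.

(a) Let $S>0$ and let the noise be admissible. Then $\mathrm{err}(W)\le C\mathcal R(W)$ for every $W$, while $\inf\mathcal R=0$. With probability at least $1-1/n$, every $W$ whose empirical risk is within $1/n$ of the infimum has error at most $C\varepsilon$.

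(b) Let $S>0$. The conclusion of Theorem 4.1 holds for $W_0=0$.

(c) Let $S<0$. Under the hypotheses of Theorem 4.2, its two lower bounds on $\liminf_t\mathrm{err}(W_t)$ hold for $W_0=0$.

*Proof.* If $S>0$, the sign pattern gives
$$\int_0^T\psi\,dm\ge c\min(T,1),\qquad\int_0^TmF\,dm\ge c\min(T^2,1)\qquad\text{for all }T>0.$$
The law of $|m|$ is a mixture of uniform laws on intervals $[0,T]$, and the law of $T/r$ does not depend on $r$. Hence
$$\mathbb E\,\psi(|m|)\ge c\,\mathbb E\,\omega(z),\qquad\mathbb E\,|m|F(|m|)\ge c\min(r,1/r).\tag{12}$$

(a) The quantity $\Phi(|m|)-\Phi(-|m|)$ is nonnegative and at least $\phi(1)-C\omega(z)$. So (11) and (12) give $\mathrm{err}(W)+\mathbb E\omega\le C\mathcal R(W)$. Lemma 4.1 then gives $\mathbb E\xi_W^2\le C\mathcal R(W)$. Both risks tend to zero along $\rho W^*$, so $\inf\mathcal R=0$ and $\inf\hat{\mathcal R}\le0$. The last claim follows from Lemma 4.3.

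(b) We claim that whenever $\rho\ge0$,
$$\langle-\nabla\mathcal R,W^*\rangle\ge c\,\frac{1+b}{(1+r)^2},\qquad|\langle\nabla\mathcal R,W\rangle|\le\frac C{1+r}.\tag{13}$$
The second bound follows from Lemma 4.1. For the first, the lower bound (5) now holds for all $x$, without an error term. For $r>0$ write $\tau=(m\cos\theta+\sqrt2\,b\zeta)/r$, where $\zeta$ is standard normal and independent of $m$.

By (12), the first term of (5) has mean at least $c\cos\theta/(1+r)^2$. This suffices if $b<1$ and $\cos\theta\ge1/2$. If $b\ge1$, the second term, restricted to $|m|\le1$, has mean at least $cb/r^2$. In the remaining case $r\le2$ and $\sin\theta\ge\sqrt3/2$, so the second term has mean at least $c$. Continuity covers $r=0$.

Run gradient descent on $\mathcal R$ for $T$ steps. The bounds (7) hold for this run too, and $\rho_t$ increases from zero. Moreover,
$$r_{t+1}^2\le r_t^2+\frac C{1+r_t}+\|W_{t+1}-W_t\|^2.$$
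Summing from the last step at which $r_t\le T^{1/3}$ gives $r_t\le CT^{1/3}$ for all $t\le T$. Then (13) gives
$$CT^{1/3}\ge\rho_t\ge cT^{-2/3}\sum_{i<t}(1+b_i)\qquad(t\le T).$$
So some $t\in[T/2,T)$ has $b_t\le C$ and $\rho_t\ge cT^{1/3}$. Fix $T$ so large that this iterate has $\delta\le\delta_1/2$. Over these $T$ steps, the empirical iterates stay within $C\sqrt\varepsilon$ of the population iterates. Theorem 4.1 applies from there.

(c) Under symmetric noise, population gradient descent stays on the line through $W^*$. Let $F$ change sign at $m_0$. For $\rho>0$, the sign of $-\frac d{d\rho}\mathcal R(\rho W^*)$ is that of
$$\int_0^\infty mF(m)\,e^{(m_0^2-m^2)/(4\rho^2)}\,dm.$$
This integral is positive for small $\rho$ and decreases strictly to $S<0$. Thus the iterates converge to the unique minimizer $\rho^*W^*$ on the ray.

Choose $\rho_1>\max(\rho^*,1/\delta_0)$. After a fixed number of steps, the population risk is strictly below $\mathcal R(\rho_1W^*)$. For small $\kappa_0$ and $\varepsilon$, the corresponding empirical iterate is therefore competitive, under either noise of Theorem 4.2. All later iterates are competitive by (7). *End Proof.*

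At the threshold itself, the rate lies strictly between $n^{-1}$ and $n^{-1/2}$.

**Theorem 4.4 (Critical Rate).** In the setting of this subsection, let the noise be symmetric of rate $v$ and let $S=0$. Let $\hat W$ have empirical risk within $n^{-2}$ of the infimum. With probability at least $1-1/n$,
$$\mathrm{err}(\hat W)\le C\varepsilon^{3/5}.$$
For fixed $d\ge3$ and all large $n$, with probability at least $1/3$,
$$\mathrm{err}(\hat W)\ge n^{-3/5}/\ln^4n.$$

*Proof.* The function $\Psi(T)=\int_0^T\psi$ is nonnegative, is of order $T$ near zero, and decays exponentially. Integration by parts gives
$$\mathcal R(rW^*)=\frac1{2\sqrt\pi\,r^3}\int_0^\infty m\Psi(m)e^{-m^2/(4r^2)}dm\asymp(1+r)^{-3}.$$
Also $\mathbb E\xi_{rW^*}^2\le C/(1+r)$. On a constant fraction of the disagreement wedge we have $|m|\ge cr\theta$. So (11) gives
$$\Delta:=\mathcal R(W)-\mathcal R(rW^*)\ge c\,\theta\min(1,r\theta).$$

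Next, $\mathbb E(\xi_W-\xi_{rW^*})^2\le C\theta\min(1,r\theta)$. For $r\theta\ge1$, this follows from Lemma 4.1. Otherwise, rotate $rW^*$ into $W$, and note that the derivative of the loss with respect to the angle has $L_2$ norm at most $C\sqrt r$. Lemma 4.3 now yields
$$\hat{\mathcal R}(W)-\hat{\mathcal R}(rW^*)\ge\Delta/2-C\varepsilon.$$

*Upper bound.* Assume that $\varepsilon$ is small, and take $W=\hat W$. Then
$$\Delta\le C\varepsilon,\qquad\hat{\mathcal R}(rW^*)\le\inf\hat{\mathcal R}+C\varepsilon.\tag{14}$$
Since $\inf\hat{\mathcal R}\le0$, Lemma 4.3 gives $(1+r)^{-3}\le C\sqrt{\varepsilon/(1+r)}+C\varepsilon$. Hence $r\ge c\varepsilon^{-1/5}$, and $\theta\le C(\sqrt{\varepsilon/r}+\varepsilon)\le C\varepsilon^{3/5}$.

*Lower bound.* Constants may now depend on $d$. Put $r_1=n^{1/5}\ln n$. The bounded variable $\xi_{r_1W^*}$ has variance $\asymp1/r_1$ and mean $o((nr_1)^{-1/2})$. By the Berry–Esseen theorem, $\hat{\mathcal R}(r_1W^*)\le-c(nr_1)^{-1/2}$ with probability at least $0.4$.

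On the other hand, $\hat{\mathcal R}(rW^*)\ge-C\sqrt{\varepsilon/r}-C\varepsilon$. So on this event (14) forces $r\le Cr_1n\varepsilon$. The coordinate $\rho$ of $\hat W$ thus lies in $J=[n^{1/5}/\ln n,\ n^{1/5}\ln^3n]$.

Take $g$ from (10). With probability $1-o(1)$, uniformly on $J$,
$$\|g(\rho)\|^2\asymp n/\rho,\qquad\rho^2\|g'(\rho)\|^2\le Cn/\rho.$$
Indeed, the squared entries in both expressions are at most $Ce^{-\gamma\rho|\tau_i|}$, and $|g(\rho)_i|\ge c$ when $\rho|\tau_i|\le c$. The empirical distribution function of $\tau$ is accurate to $n^{-1/2}\ln n=o(1/\rho)$.

Conditionally on $(s_i,\tilde y_i)$, the vector $U=\sqrt{\rho/n}\,X_\perp^\top g(\rho)$ is a Gaussian curve in $\mathbb R^{d-1}$. Index it by $\ln\rho$, which ranges over an interval of length $4\ln\ln n$. Its coordinates are independent, with variance $\asymp1$ and derivative variance $O(1)$.

By Markov's inequality, $\int\|U'\|^4\le\ln n$ with probability $1-o(1)$. By Hölder's inequality, $U$ then varies by at most $1/\ln n$ between points of a grid of spacing $(\ln n)^{-5/3}$. Since $d-1\ge2$, each grid point has $\Pr(\|U\|\le2/\ln n)\le C/\ln^2n$. A union bound gives $\inf\|U\|\ge1/\ln n$ with probability $1-o(1)$. Therefore
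$$\|\nabla\hat{\mathcal R}(\rho W^*)\|\ge(n\rho)^{-1/2}/\ln n\qquad\text{for all }\rho\in J.$$

Near-minimality and smoothness give $\|\nabla\hat{\mathcal R}(\hat W)\|\le C/n$. With probability $1-o(1)$, the empirical Hessian on the segment from $\rho W^*$ to $\hat W$ has operator norm at most $C\max_i\|x_i\|^2\,\mathbb E_n\omega\le C\ln(n)/\rho$. Hence
$$\tan\theta=b/\rho\ge c(n\rho)^{-1/2}/\ln^2n\ge cn^{-3/5}/\ln^{7/2}n.$$
*End Proof.*

## 5. Evaluation on Common Loss Functions

**Thresholds.** Table 1 evaluates (1). The entries are calculations, and we report no experiments. The asymmetric conditions come from [20, 23], and the row for $q=0.7$ uses numerical integration.

Table 1. Thresholds for common losses. The last two columns give the approximate symmetric noise rate at which $S=0$.

| Loss | $\phi(p)$ | $h(p)$ | Asymmetric | $S>0$ | $K=2$ | $K=10$ |
|---|---|---|---|---|---|---|
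| MAE | $2p$ | $0$ | $u>v$ | $u>v$ | 0.500 | 0.900 |
| AMSE | $2ap$ | $p^2-p$ | $a(u-v)\ge1$ | $a(u-v)>\frac1{2\ln2}$ | depends on $a$ | depends on $a$ |
| MSE | $2p$ | $p^2-p$ | never | $u-v>\frac1{2\ln2}$ | 0.139 | 0.251 |
| GCE, $q=0.5$ | $p^q/q$ | $0$ | never | $u/v>4.68\ldots$ | 0.176 | 0.658 |
| GCE, $q=0.7$ | $p^q/q$ | $0$ | never | $u/v>2.26\ldots$ | 0.307 | 0.799 |

**Comparison with the Asymmetric Condition.** For AMSE, the asymmetric condition overstates the required $a$ by exactly the factor $2\ln2$ in our model. For MSE and GCE the difference is qualitative. With two classes and standard Gaussian features, gradient descent from zero on the ordinary squared loss attains the rate $\tilde O(d/n)$ under every instance-dependent noise bounded by a fixed
$$\eta<\frac12-\frac1{4\ln2}.$$
For any bound strictly between this value and $1/2$, and $d\ge2$, some such noise makes it inconsistent.

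**Local and Global Tolerance.** Theorem 4.3(a) does not extend to every $K$. For GCE under the extremal noise, $\mathcal R(0)=(u-K^{-q})/q$. With $K=100$, $q=0.7$ and symmetric noise of rate $0.97$, this is negative although $S>0$. In that case, warm-started training recovers the teacher even though the clean one-hot predictor is not the global risk minimizer.

## 6. Conclusion

We identified the noise level at which a bounded smooth decomposable loss stops recovering a linear teacher from smooth features. It is determined by the sign of one integral, and the resulting condition is strictly weaker than asymmetry.

The results have three limits. Sufficiency requires a warm start, except for two classes with standard Gaussian features and a convex loss. The constants are not explicit in $K$ or in the teacher's conditioning. We do not cover trainable hidden layers, unbounded losses, or the normalized cross entropy used in [14, 20].

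# Supplementary Materials

## A. Proof of Lemma 4.1

The loss is a signed sum of terms $\Phi(o_k)$ and $H(o_k)$, where $o_k=z_k-\ln\sum_{i\ne k}e^{z_i}$. We have $|\partial_i\partial_lo_k|\le|\partial_lo_k|\le1$. So it suffices to show that
$$e^{-\gamma|o_k|}\,|\partial_lo_k|\le e^{-\gamma(z_{\hat y}-z_l)}.$$
This is trivial for $l=\hat y$. For $l\ne\hat y$ there are three cases.

- If $k=l$, then $o_k\le z_l-z_{\hat y}$.
- If $k\notin\{l,\hat y\}$, then $|\partial_lo_k|\le e^{z_l-z_{\hat y}}$.
- If $k=\hat y$, then $|\partial_lo_k|\le|\partial_lo_k|^\gamma=e^{\gamma(z_l-z_k+o_k)}$.

The coordinates of $\nabla\ell$ sum to zero, which gives the bounds on $\|\nabla\ell\|$ and $\langle\nabla\ell,z\rangle$. The last bound follows by integrating as each $z_l$ with $l\ne\hat y$ decreases to $-\infty$. *End Proof.*

## B. Proof of Lemma 4.2

Work in the span of the rows of $W$ and $W^*$. An error requires $\langle\nu_{jk},x\rangle$ and $\langle\nu^*_{jk},x\rangle$ to disagree in sign for some pair. The upper bound on $\mu$ therefore gives $\mathrm{err}(W)\le C\sum\theta_{jk}$.

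For the converse, fix a pair. If $\nu=0$, one of its two classes is never predicted, and the error is at least $c$. Otherwise write $x=\tau\nu^*/\|\nu^*\|+x'$ with $x'\perp\nu^*$. By the rank condition, there is a unit ball of points $x'$, at bounded distance from the origin, on which $j,k$ are the teacher's top two classes for all $|\tau|\le1$. There, a sign disagreement is an error.

The student's sign is that of $\tau\cos\theta_{jk}+\langle e,x'\rangle\sin\theta_{jk}$, for a unit vector $e\perp\nu^*$. If $\theta_{jk}<\pi/2$, the signs disagree on an interval of $\tau$ of length $\min(1,|\langle e,x'\rangle|\tan\theta_{jk})$. Otherwise they disagree on an interval of length at least 1. Since $\mu\ge c$ on this region, $\mathrm{err}(W)\ge c\theta_{jk}$.

Now consider the seminorm
$$N(D)=\sum_{j<k}\mathrm{dist}(D_j-D_k,\ \mathbb R\nu^*_{jk})=\sum_{j<k}\|\nu_{jk}\|\sin\theta_{jk}.$$
If it vanishes, each $D_j-D_k$ is a multiple of $\nu^*_{jk}$. No three teacher rows are collinear, so all these multiples coincide. Thus $D$ is a multiple of $W^*$, and hence zero. Compactness in dimension at most $2K$ gives $N(D)\asymp b$.

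If the error is small, then all angles are small. So $\rho=K^{-1}\sum_{j<k}\langle\nu_{jk},\nu^*_{jk}\rangle>0$ and $b\le C\|W\|\sum\theta_{jk}$, which makes $b/\rho$ small. When $b/\rho$ is small, the angles are acute and $\|\nu_{jk}\|\asymp\rho$. Then $N(D)\asymp b$ gives $\sum\theta_{jk}\asymp b/\rho$. *End Proof.*

## C. Proof of Lemma 4.3

We use the following standard consequence of Talagrand's inequality and the entropy bound for VC-type classes [6]. Suppose that a class of functions is bounded by $M$. Suppose also that its covering numbers at radius $\zeta M$, in $L_2$ of every probability measure, are at most $(2/\zeta)^V$ for $0<\zeta\le1$, where $V\ge1$. Then with probability at least $1-n^{-3}$, every $f$ in the class satisfies
$$|\mathbb E_nf-\mathbb Ef|\le C\Big(\sqrt{\frac{V\ln n}{n}\,\mathbb Ef^2}+\frac{MV\ln n}{n}\Big).\tag{15}$$

Let $Q(z)$ be $\ell$, $\partial_k\ell$ or $\langle\nabla\ell,z\rangle$, for a fixed label. It is invariant under adding a constant to all logits, so normalize $\max_lz_l=0$. Lemma 4.1 gives $|\partial_lQ|\le Ce^{\gamma z_l/2}$. For the third function, this uses $|\partial_i\partial_l\ell|\le Ce^{\gamma(z_i+z_l)/2}$.

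Join two normalized vectors through their coordinatewise maximum. This shows that $Q$ is Lipschitz in the variables $\min_je^{-\gamma(z_j-z_l)_+/2}$, $l=1,\dots,K$. Each variable is a minimum of $K$ bounded monotone transforms of linear functions of $x$. Hence the first four classes in the lemma satisfy the covering condition with $V=Cd$ and $M=C$.

For the last class, clip $\langle e,x\rangle$ to $[-M,M]$, where $M=C_3\sqrt{\ln n}$. The clipped class satisfies (15) with $V=Cd$. For large $C_3$, clipping changes expectations by at most $C/n$.

To bound its effect on the sample, take a union bound over index sets $I$ and over a $1/2$-net of the sphere. Sub-Gaussian tails give, with probability at least $1-n^{-3}$,
$$\sum_{i\in I}|\langle e,x_i\rangle|\le C\big(\sqrt{|I|d}+|I|\sqrt{\ln n}\big)\qquad\text{for all }I\text{ and all unit }e.$$
Apply this to $I=\{i:|\langle e,x_i\rangle|>M\}$. For large $C_3$, it yields
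$$\sum_i(|\langle e,x_i\rangle|-M)_+\le C\sqrt{|I|d}-|I|\le C'd.$$
So clipping changes empirical means by at most $Cd/n$.

Finally, since $n\ge d$, the operator norm of $\mathbb E_n\,xx^\top$ is at most $C$ with probability at least $1-n^{-3}$ [19]. Together with Lemma 4.1, this makes $\nabla\hat{\mathcal R}$ Lipschitz. *End Proof.*
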